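# Tight Approximation and Complexity Bounds for Variance-Optimal Behavior Policy Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-chosen behavior policy lowers the variance of unbiased Monte Carlo policy evaluation. The variance-minimizing policy solves a nonlinear recursion as deep as the horizon $T$, so Liu, Chen, Ma, and Zhang replace it with a one-step optimal policy. We determine what this replacement costs and how hard the global optimum is to reach. With nonnegative rewards, the one-step policy achieves at least half of the optimal variance reduction in every Markov decision process. No rule based on return distributions guarantees more. Repeating the step $k$ times misses a worst-case fraction $\exp(-\Theta(2^{k/2}))$ of the optimal reduction, whatever the horizon, state space, or range of the rewards. With signed rewards, $\Omega(T)$ repetitions can be necessary. Finally, for nonnegative rewards with total at most one, we show that coming within $\varepsilon$ of the optimal variance takes $T^{\Theta(\log\log(1/\varepsilon))}$ simulator calls per decision when $T\ge1/\varepsilon$, on arbitrary state spaces.

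## 1. Introduction

Policies for inventory control, matching, and other sequential decision problems are usually tested online before deployment, and online episodes are expensive. One way to need fewer of them is to execute a different *behavior policy* and correct for the change by importance sampling.

Liu, Chen, Ma, and Zhang (arXiv:2301.13734, henceforth LCMZ) derive the behavior policy $\mu^*$ that minimizes the variance of per-decision importance sampling. They judge it difficult to approximate and turn to a *one-step optimal* policy $\hat\mu$, which requires only ordinary policy evaluation. They prove that $\hat\mu$ is never worse than on-policy sampling and give a formula for its gain. They do not compare this gain with that of $\mu^*$.

Two questions remain. How much is lost by using $\hat\mu$? Is the global optimum out of reach when the state space is large? Reward maximization suggests pessimistic answers. There, a bounded number of improvement steps may gain nothing, and planning on general state spaces takes time exponential in the horizon. We show that variance minimization behaves differently.

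1. **Approximation guarantee.** With nonnegative rewards, $\hat\mu$ achieves at least half of the optimal variance reduction. This constant is the best possible among rules that use the target policy's return distributions (Theorem 4.3).
2. **Tight rate of convergence.** To achieve a $1-\varepsilon$ fraction in the worst case, $2\log_2\log_2(1/\varepsilon)+O(1)$ repetitions of the one-step construction are necessary and sufficient (Theorem 4.5). No parameter of the MDP enters this count. The sign condition cannot be dropped (Theorem 4.6).
3. **Approximation error.** If each evaluation has relative error $\alpha$, the iteration approaches the optimal second moment up to a factor $(1-\alpha^2)^{-2T}$ (Theorem 5.1).
4. **Simulation complexity.** Nested rollouts give a near-optimal behavior policy at a cost that is polynomial in $T$ and independent of the state space. The degree of the polynomial is $O(\log\log(1/\varepsilon))$, and no algorithm has a degree of smaller order (Theorems 6.1 and 6.2).

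**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 analyzes exact improvement steps. Section 5 treats learned value functions, and Section 6 treats simulators. Section 7 concludes. The appendix contains the deferred proofs.

## 2. Related Work

**Behavior Policy Design.** Hanna et al. (2017) search for a behavior policy by gradient descent. Chen et al. (2026) prove convergence of a robust version within a linear-softmax class, with constants exponential in the horizon. Square-root recursions for the optimum appear in Mukherjee et al. (2022) for trees, in LCMZ for general MDPs, and in Liu et al. (2025) with an optimal baseline. The last paper fits its recursion from offline data. Goodall et al. (2025) use the one-step policy in discounted policy optimization. To our knowledge, no earlier work gives an approximation ratio for the one-step policy or determines the simulation complexity of the global optimum.

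**Importance Sampling and Policy Iteration.** Bounding a second moment through a Bellman inequality is the idea behind subsolutions (Dupuis and Wang 2007) and Lyapunov bounds (Blanchet and Glynn 2008). In large deviations, the second moment of a subsolution scheme decays at a rate at least the sum of the subsolution and the true rate (see Budhiraja and Dupuis 2019). This is a logarithmic-scale antecedent of inequality (7) below, in a setting where the whole transition law can be changed. In that setting, Kollman et al. (1999) prove exponential convergence of adaptive importance sampling to zero variance. Here only the actions can be changed.

Our iteration is policy iteration for the second moment. The link between policy iteration and Newton's method is classical (Puterman and Brumelle 1979). Our contribution is a global, tight rate that involves no constants of the problem.

**Planning with a Simulator.** Sparse sampling (Kearns et al. 2002) has no dependence on the state space, but it is exponential in the horizon. Goldberg and Chen (2018) use nested simulation of bounded depth to solve optimal stopping at cost $T^{O(1/\varepsilon)}$ for fixed $\varepsilon$. Our planner follows the same principle. Our lower bound uses a posterior recursion of the kind studied for broadcasting on trees (Evans et al. 2000), together with the heavy-light decomposition of Sleator and Tarjan (1983).

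## 3. Background

Consider an MDP with a measurable state space, a finite action set $\mathcal A$, horizon $T$, and bounded rewards $R_{t+1}=r(S_t,A_t)$. **Rewards are nonnegative unless stated otherwise.** The return is $G_t=\sum_{i>t}R_i$. The target policy $\pi$ has value functions $v_t,q_t$ and performance $J=\mathbb E_\pi[G_0]$. We write

$$Pf(s,a)=\mathbb E[f(S_{t+1})\mid S_t=s,A_t=a],\qquad \langle f\rangle=\sum_a\pi_t(a|s)f(a).$$

Inequalities without arguments hold at every time and state. In examples, ending an episode means moving to an absorbing state with zero reward.

For a behavior policy $\mu$, let $\rho_t=\pi_t(A_t|S_t)/\mu_t(A_t|S_t)$ and $\rho_{t:i}=\rho_t\cdots\rho_i$. Empty products equal one. The per-decision importance sampling (PDIS) estimator is

$$G^{\rm PDIS}_t=\rho_t\big(R_{t+1}+G^{\rm PDIS}_{t+1}\big),\qquad G^{\rm PDIS}_T=0. \tag{1}$$

Following LCMZ, define the cost $c_t=2rq_t-r^2$. It is nonnegative because $q_t\ge r\ge0$. It also equals $\mathbb E_\pi[G_t^2-G_{t+1}^2\mid s,a]$, so

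$$Q^\pi_t(s,a)\doteq\mathbb E_\pi\Big[\sum_{i\ge t}c_i(S_i,A_i)\,\Big|\,s,a\Big]=\mathbb E_\pi[G_t^2\mid s,a].$$

An action is *active* if $\pi_t(a|s)Q^\pi_t(s,a)>0$. A behavior policy is *admissible* if it gives every active action positive probability. LCMZ show that admissible policies satisfy $\mathbb E[G_t^{\rm PDIS}\mid S_t=s]=v_t(s)$.

We also allow the distribution $\mu_t(\cdot|s)$ to be drawn at random, afresh at each visit. The realized distribution is then used both to act and to form $\rho_t$. Conditioning on it shows that unbiasedness is preserved.

Squaring (1) and using unbiasedness, the second moment $M_t^\mu(s)=\mathbb E[(G_t^{\rm PDIS})^2\mid S_t=s]$ satisfies $M_T^\mu=0$ and

$$Q_t^\mu=c_t+PM_{t+1}^\mu,\qquad M_t^\mu(s)=\sum_{a\text{ active}}\pi_t(a|s)\,\mathbb E\Big[\frac{\pi_t(a|s)}{\mu_t(a|s)}\Big]\,Q_t^\mu(s,a). \tag{2}$$

We consider only admissible policies with bounded $M^\mu$. By backward induction, $Q^\mu$ and $Q^\pi$ have the same zeros. The Cauchy–Schwarz inequality gives

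$$M_t^\mu\ge\big\langle\sqrt{Q_t^\mu}\big\rangle^2. \tag{3}$$

Hence $M^\mu\ge M^*$, where $M_T^*=0$ and

$$Q_t^*=c_t+PM_{t+1}^*,\qquad M_t^*=\big\langle\sqrt{Q_t^*}\big\rangle^2. \tag{4}$$

The same induction, conditioned on the past, gives this lower bound for history-dependent policies. It is attained by the globally optimal policy $\mu^*\propto\pi\sqrt{Q^*}$ of LCMZ. The variance of the estimator is $\sigma_\mu^2=\mathbb E[M_0^\mu(S_0)]-J^2$, and we write $\sigma_*^2$ for its minimum.

## 4. Variance Reduction by Repeated Improvement

Define the improvement $\mathcal I\mu$ of a behavior policy by

$$(\mathcal I\mu)_t(a|s)\propto\pi_t(a|s)\sqrt{Q_t^\mu(s,a)},$$

with $\mathcal I\mu=\pi$ at states that have no active action. Let $\mu^{(0)}=\pi$ and $\mu^{(k+1)}=\mathcal I\mu^{(k)}$. Denote the second moment and variance of $\mu^{(k)}$ by $M^{(k)}$ and $\sigma_k^2$. The one-step optimal policy of LCMZ is $\hat\mu=\mu^{(1)}$.

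A bound that loses a factor at each time step cannot be independent of the horizon. We therefore look for an inequality that the recursion (2) preserves without loss.

For $\beta\ge0$, call a sequence $z=(z_t)$ of bounded nonnegative functions a **$\beta$-majorant** if

$$z_t\ge\Big\langle\sqrt{\beta^2c_t+Pz_{t+1}^2}\Big\rangle\qquad\text{for all }t<T. \tag{5}$$

**Lemma 4.1 (Majorants).** *The functions $\sqrt{M^\mu}$ and $\sqrt{M^*}$ are $1$-majorants. If $z$ is a $\beta$-majorant, $z'$ is a $\beta'$-majorant, and $\lambda,\lambda'\ge0$, then $\lambda z+\lambda'z'$ is a $(\lambda\beta+\lambda'\beta')$-majorant.*

*Proof.* The first claim restates (3) and (4). Since $c_t\ge0$, the square root in (5) is a seminorm of the pair $(\beta,z_{t+1})$. The second claim is its triangle inequality. ∎

**Lemma 4.2 (Improvement Inequality).** *Let $y=\sqrt{M^\mu}$ and $\beta\ge1$. If $z$ is a $\beta$-majorant with $z\ge y$, then*

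$$(2\beta-1)\,M^{\mathcal I\mu}\le 2yz-y^2. \tag{6}$$

*Proof.* Both sides vanish at time $T$. Assume (6) at time $t+1$, fix a state at time $t$, and put

$$Y=\sqrt{c_t+Py_{t+1}^2}=\sqrt{Q_t^\mu},\qquad Z=\sqrt{\beta^2c_t+Pz_{t+1}^2}.$$

By the inductive hypothesis and Cauchy–Schwarz,

$$
\begin{aligned}
(2\beta-1)Q_t^{\mathcal I\mu}&\le(2\beta-1)c_t+P\big[2y_{t+1}z_{t+1}-y_{t+1}^2\big]\\
&=2\big(\beta c_t+P[y_{t+1}z_{t+1}]\big)-Y^2\\
&\le 2YZ-Y^2 .
\end{aligned}
$$

Under $\mathcal I\mu$, an active action $a$ has importance ratio $\langle Y\rangle/Y(a)$. Substituting in (2) and using (5),

$$(2\beta-1)M_t^{\mathcal I\mu}\le\langle Y\rangle\big(2\langle Z\rangle-\langle Y\rangle\big)\le\langle Y\rangle\big(2z_t-\langle Y\rangle\big).$$

The map $x\mapsto x(2z_t-x)$ increases on $[0,z_t]$, and $\langle Y\rangle\le y_t\le z_t$ by (3). So the last expression is at most $y_t(2z_t-y_t)$. ∎

The convergence bounds below come from different choices of $z$.

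### 4.1. The One-Step Optimal Behavior Policy

Call a rule *return-based* if it determines $\mu_t(\cdot|s)$ from $\pi_t(\cdot|s)$ and the laws of $G_t$ under $\pi$ given $(s,a)$, for $a\in\mathcal A$. The policy $\hat\mu$ is such a rule. It uses only the second moments of these laws.

**Theorem 4.3 (Half of the Optimal Variance Reduction).** *Every admissible $\mu$ satisfies*

$$M^{\mathcal I\mu}\le\sqrt{M^\mu M^*}. \tag{7}$$

*In particular,*

$$\sigma_\pi^2-\sigma_{\hat\mu}^2\ \ge\ \tfrac12\big(\sigma_\pi^2-\sigma_*^2\big). \tag{8}$$

*No return-based rule satisfies (8) on all MDPs with a constant larger than $1/2$.*

*Proof.* Let $y=\sqrt{M^\mu}$ and $y_*=\sqrt{M^*}$. Apply Lemma 4.2 with $z=y+\lambda y_*$ and $\beta=1+\lambda$. This gives

$$(1+2\lambda)M^{\mathcal I\mu}\le y^2+2\lambda yy_*.$$

Letting $\lambda\to\infty$ proves (7). Therefore

$$M^{\mathcal I\mu}-M^*\le\tfrac12(M^\mu-M^*), \tag{9}$$

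and (8) follows by taking $\mu=\pi$ and averaging over $S_0$. Appendix A.1 proves the last claim. ∎

Inequality (7) is much stronger than (8) when the possible gain is large. If $\mu^*$ divides the second moment by $K$, then $\hat\mu$ divides it by at least $\sqrt K$.

### 4.2. The $k$-Step Behavior Policy

By (9), each step at least halves the remaining gap. The next lemma shows that convergence then accelerates. Let

$$h(g)=g-\ln\big(2e^{g/2}-1\big),\qquad g\ge0 .$$

**Lemma 4.4 (Contraction).**

*(a) If $w$ is a $1$-majorant and $M^\mu\le e^gw^2$ with $g\ge0$, then $M^{\mathcal I\mu}\le e^{h(g)}w^2$.*

*(b) Let $j\ge0$ be an integer and $\gamma\ge0$. If $0\le g_0\le2^{j+1}$ and $g_{k+1}=h(g_k)+\gamma$, then $g_{2j}\le4\cdot2^{-2^j}+2\gamma$.*

*Proof.* For (a), take $\beta=e^{g/2}$ and $z=\beta w$ in Lemma 4.2, and use $2yz-y^2\le z^2$.

For (b), note that $h(0)=0$ and

$$0\le h'(g)=\frac{e^{g/2}-1}{2e^{g/2}-1}\le\min\Big\{\frac12,\frac g2\Big\}.$$

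Thus $h(g)\le\min\{g/2,\,g^2/4\}$. If $\gamma=0$, then $j$ halvings give $g_j\le2$. Each of the next $j$ steps satisfies $g_{k+1}/4\le(g_k/4)^2$, so $g_{2j}/4\le2^{-2^j}$. Since $h$ is $\frac12$-Lipschitz, the sequence with $\gamma>0$ stays within $2\gamma$ of the sequence with $\gamma=0$. ∎

Define the worst-case fraction of the optimal reduction that is still missing after $k$ steps:

$$\varepsilon_k=\sup\frac{\sigma_k^2-\sigma_*^2}{\sigma_\pi^2-\sigma_*^2}.$$

The supremum ranges over all horizons, MDPs with nonnegative rewards, and target policies with $\sigma_\pi^2>\sigma_*^2$. The sequence is nonincreasing by (9), and $\varepsilon_1=1/2$ by Theorem 4.3.

**Theorem 4.5 (Tight Rate).** *For every $k\ge1$,*

$$2^{-11\cdot2^{\lceil k/2\rceil}}\ \le\ \varepsilon_k\ \le\ \min\Big\{2^{-k},\ 4\cdot2^{-2^{\lfloor(k-1)/2\rfloor}}\Big\}.$$

*Consequently, the least $k$ with $\varepsilon_k\le\varepsilon$ is $2\log_2\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

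*Proof of the upper bound.* The bound $2^{-k}$ follows from (9). For the other bound, it suffices to treat $k=2j+1$. Let

$$\delta=2^{-2^j},\qquad y_\pi=\sqrt{M^\pi},\qquad y_*=\sqrt{M^*},\qquad w=(1-\delta)y_*+\delta y_\pi .$$

The ratio $M^\pi/M^*$ can be arbitrarily large, so we measure progress against $w$. It is a $1$-majorant, and $M^\pi\le\delta^{-2}w^2$ always holds. Since $\ln\delta^{-2}\le2^{j+1}$, Lemma 4.4 gives

$$y\doteq\sqrt{M^{(2j)}}\le\beta w,\qquad \beta=e^{2\delta}.$$

Apply Lemma 4.2 once more with $z=\beta w$, and subtract $(2\beta-1)y_*^2$ from both sides:

$$(2\beta-1)\big(M^{(2j+1)}-M^*\big)\le2\beta\delta\,y(y_\pi-y_*)+2(\beta-1)\,y_*(y-y_*)-(y-y_*)^2 .$$

Because $y_*\le y\le y_\pi$, both $y(y_\pi-y_*)$ and $2y_*(y-y_*)$ are at most $M^\pi-M^*$. Using $2\beta-1\ge\beta$, we obtain

$$M^{(2j+1)}-M^*\le\big(2\delta+1-e^{-2\delta}\big)(M^\pi-M^*)\le4\delta\,(M^\pi-M^*).$$

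Averaging over $S_0$ finishes the proof. ∎

Appendix A.2 proves the lower bound with a deterministic two-action MDP.

The upper bounds use only (2)–(4) and $c\ge0$, so they extend in two ways.

- **Optimal baseline.** With baseline $q_t$, the estimator of Liu et al. (2025) has a conditional variance that obeys (2) with $c_t=\mathbb V(v_{t+1}(S_{t+1})\mid s,a)$. The upper bounds hold for that estimator with rewards of either sign.
- **Infinite horizon.** Suppose $T=\infty$ and $M^\pi$ is bounded, as with discounted rewards. Define $M^\mu$ and $M^*$ as increasing limits of their truncations. The induction in Lemma 4.2 applies to every truncation of $M^{\mathcal I\mu}$ because $2yz-y^2\ge0$. The upper bounds therefore hold for every discount factor.

For plain PDIS, the sign of the rewards is essential.

**Theorem 4.6 (Signed Rewards).** *For every $T\ge1$, there is a deterministic two-action MDP with signed rewards in which $\sigma_*^2=0<\sigma_\pi^2$ and, for all $k$,*

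$$\frac{\sigma_\pi^2-\sigma_k^2}{\sigma_\pi^2-\sigma_*^2}\le\Pr\big[\mathrm{Binomial}(T-1,\tfrac13)<k\big].$$

Appendix A.3 gives the construction. By Hoeffding's inequality, the right side is at most $e^{-(T-1)/18}$ whenever $k\le(T-1)/6$.

## 5. Variance Reduction under Approximation Error

For a fixed $\mu$, recursion (2) is linear in $Q^\mu$. It can be fitted on logged tuples $(t,s,a,r,s')$ without a transition model, just as LCMZ fit $Q^\pi$. The regression target is

$$c_t(s,a)+\sum_{a'}\frac{\pi_{t+1}^2(a'|s')}{\mu_{t+1}(a'|s')}\,Q_{t+1}^\mu(s',a').$$

We adopt their relative-accuracy condition as an assumption. For $\alpha\in[0,1)$, call $\mu^+$ an *$\alpha$-accurate improvement* of $\mu$ if $\mu^+\propto\pi\sqrt{\eta\,Q^\mu}$ for some function $\eta_t(s,a)\in[1-\alpha,1+\alpha]$.

**Theorem 5.1 (Error Analysis).** *An $\alpha$-accurate improvement satisfies*

$$M^{\mu^+}\le(1-\alpha^2)^{-T/2}\,(M^\mu)^{3/4}(M^*)^{1/4}.$$

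*After $k$ such improvements starting from $\pi$, the second moment is at most*

$$(1-\alpha^2)^{-2T}\Big[M^*+(3/4)^k\,(M^\pi-M^*)\Big].$$

*There are an MDP and errors for which every iterate after $\pi$ has $M_0\ge(1-\alpha^2)^{-T/4}M_0^*>0$.*

See Appendix A.4 for the proof. LCMZ show that the loss at a single step is of second order in $\alpha$. Theorem 5.1 gives an explicit second-order bound for the whole trajectory, measured against the global optimum. Errors of order $\sqrt{\varepsilon/T}$ cost only a factor $1+O(\varepsilon)$ in the second moment.

## 6. Simulation Complexity of the Globally Optimal Behavior Policy

In this section, every return from every state is at most one. A *simulator call* at $(t,s,a)$ returns the reward and an independent successor state.

A *planner* knows $\pi$ and acts online. At each decision, it makes simulator calls and then announces a distribution that is positive on the support of $\pi_t(\cdot|S_t)$. The action and its importance ratio come from this distribution. A planner may be randomized and history-dependent.

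The PDIS estimator is unbiased for every planner, even if the simulator is wrong. Call a planner *$\varepsilon$-optimal* if, given an exact simulator, its variance is at most $\sigma_*^2+\varepsilon$ on every MDP.

### 6.1. Nested Rollouts

We estimate each $Q^\mu$ by rollouts of the target policy. A small terminal cost $\zeta$ keeps the importance ratios under control.

> **Algorithm 1:** $\mathrm{Plan}_k(t,s)$, with parameters $\zeta$ and $n$.
>
> 1. If $k=0$, return $\pi_t(\cdot|s)$.
> 2. For each action $a$, simulate $n$ independent trajectories that start with $(s,a)$ at time $t$ and then follow $\pi$.
> 3. At every later state $S_i$ of each trajectory, call $\mathrm{Plan}_{k-1}(i,S_i)$ with fresh randomness. Use its output $\mu_i$ to set $\rho_i=\pi_i(A_i|S_i)/\mu_i(A_i)$.
> 4. For each trajectory, compute
> $$X=\sum_{i=t}^{T-1}\rho_{t+1:i}\,(G_i^2-G_{i+1}^2)+\zeta\,\rho_{t+1:T-1}.$$
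> 5. Let $\widehat Q(a)$ be the average of the $n$ values of $X$ for action $a$, clipped to $[\zeta,5]$.
> 6. Return the distribution proportional to $\pi_t(a|s)\,\widehat Q(a)^{1/2}$.

**Theorem 6.1 (Upper Bound).** *For $0<\varepsilon\le1/4$, set*

$$\zeta=\varepsilon^2/36,\qquad n=\lceil160\,T^3\zeta^{-6}\rceil,\qquad k=2\lceil\log_2\log_2(1/\zeta)\rceil .$$

*Then $\mathrm{Plan}_k$ is $\varepsilon$-optimal. Its number of simulator calls per decision is at most*

$$(2|\mathcal A|nT)^k=\big(|\mathcal A|T/\varepsilon\big)^{O(\log\log(1/\varepsilon))}.$$

Appendix A.5 contains the proof. Lemma 4.4 bounds the depth of nesting. The other ingredient is that products of the importance ratios have second moments under $\pi$ that do not grow with $T$.

### 6.2. A Matching Lower Bound

**Theorem 6.2 (Lower Bound).** *Let $0<\varepsilon\le2^{-32}$, $T\ge1/\varepsilon$, and $d=\lfloor\log_2\log_2(1/\varepsilon)\rfloor-4$. No planner that makes at most $T^{d/4}$ simulator calls before its first action is $\varepsilon$-optimal. This holds even on finite two-action MDPs with a uniform target policy and known transitions.*

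The proof, in Appendix A.6, uses the fact that a behavior policy can remove variance caused by the actions but cannot remove variance caused by the transitions. When a long random walk is driven by one of the two, many samples are needed to tell which. Nesting this construction multiplies the number of samples and only squares the gap.

For a fixed action set with at least two actions and $T\ge1/\varepsilon$, the two theorems give the complexity $T^{\Theta(\log\log(1/\varepsilon))}$. The problem thus has a polynomial approximation scheme in this model, and it has no fully polynomial one.

## 7. Conclusion

With nonnegative rewards, the one-step policy of LCMZ obtains at least half of the optimal variance reduction, and no return-based rule guarantees more. Repeating their construction reaches the global optimum at the tight worst-case rate $\exp(-\Theta(2^{k/2}))$. Implemented by rollouts, the iteration has the best possible exponent of the horizon, up to a constant factor.

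The sample sizes in Theorem 6.1 are far too large for direct use, and Theorem 5.1 assumes relative accuracy without deriving it from data. We have not determined the exact values of $\varepsilon_k$ for $k\ge2$.

## Appendix A. Proofs

### A.1. Optimality of the Constant in Theorem 4.3

Let $T=2$. The initial state has two actions, both with zero reward, and $\pi=(1-\delta,\delta)$ there.

- Action 1 leads with probability $\delta^2$ to a state where every action pays 1. Otherwise it ends the episode.
- Action 2 leads to a state where one action pays 1 and the other pays 0. The target policy takes the paying action with probability $\delta^2$.

The return is Bernoulli$(\delta^2)$ after either action.

Consider also a second MDP in which both initial actions behave like action 1. There, (2) gives $M_0^\mu\ge\delta^2\sum_a\pi(a)^2/\mu(a)$. This exceeds $M_0^\pi=\delta^2$ unless $\mu=\pi$ at the initial state. A return-based rule that satisfies (8) with any nonnegative constant must therefore choose $\pi$ at the initial state of both MDPs.

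In the first MDP, $Q_0^*=(\delta^2,\delta^4)$. The rule has $M_0\ge(1-\delta)\delta^2$, so it reduces the variance by at most $\delta^3$. The optimal reduction is

$$\delta^2-\delta^2(1-\delta+\delta^2)^2=2\delta^3(1+O(\delta)).$$

Letting $\delta\to0$ proves the claim. ∎

### A.2. Lower Bound in Theorem 4.5

Since $\varepsilon_k$ is nonincreasing, it suffices to treat $k=2j$ with $j\ge1$. Set $F_0=2^{5\cdot2^j-4}$ and $p=1/F_0$. The MDP is a chain $s_k,s_{k-1},\dots,s_0$ that starts at $s_k$.

At $s_0$, the target policy takes an action paying 1 with probability $p$, and otherwise an action paying 0. At $s_i$ with $i\ge1$, it chooses uniformly between stopping with reward $p$ and moving to $s_{i-1}$ with reward 0.

Induction on $i$ gives

$$M^*(s_i)=p^2,\qquad M^\pi(s_i)\le p,\qquad M^{(l)}(s_i)=p^2\ \text{ for all }l>i.$$

Put $F_i=M^{(i)}(s_i)/p^2$, which agrees with the definition of $F_0$. By (2),

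$$F_{i+1}=\psi(F_i),\qquad\psi(F)=\frac{1+\sqrt F}{2}\cdot\frac{1+1/\sqrt F}{2}.$$

The function $\psi$ increases on $[1,\infty)$. It satisfies $16\psi(F)\ge\sqrt{16F}$, so $F_j\ge2$. For $1\le F\le2$,

$$\psi(F)-1=\frac{(F-1)^2}{4\sqrt F(1+\sqrt F)^2}\ge\frac{(F-1)^2}{64}.$$

Hence $F_{j+i}-1\ge64^{1-2^i}$ for $0\le i\le j$. It follows that

$$\varepsilon_{2j}\ge\frac{(F_{2j}-1)p^2}{p}\ge\frac{64^{1-2^j}}{F_0}\ge2^{-11\cdot2^j}.\qquad∎$$

### A.3. Proof of Theorem 4.6

With signed rewards, $Q_t^\mu$ is still the conditional second moment of $R_{t+1}+G_{t+1}^{\rm PDIS}$, and $\mathcal I$ is defined as before. The improvement drops a target action only if $Q^\mu=0$. In that case $q=0$, so the estimator stays unbiased.

Take a chain $s_{T-1},\dots,s_0$ with a uniform target policy. At $s_0$, the two actions pay 1 and 0. Let $b_i^2$ be the on-policy variance of the return from $s_i$. At $s_{i+1}$, one action stops with reward $b_i$. The other pays $-v(s_i)$ and moves to $s_i$. Then $v(s_{i+1})=b_i/2$ and $b_{i+1}^2=3b_i^2/4>0$.

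By induction, the optimal variance is zero at every state: $\mu^*$ takes the paying action at $s_0$ and stops elsewhere.

Let $x_kb_i^2$ and $x_k'b_{i+1}^2$ be the variances of $\mu^{(k)}$ from $s_i$ and $s_{i+1}$. At $s_{i+1}$, the two values of $Q^{\mu^{(k)}}$ are $b_i^2$ and $x_kb_i^2$. Therefore, with $0/0=0$,

$$x_0'=1,\qquad x'_{k+1}=\frac13\Big(\sqrt{x_k}+\frac{x_{k+1}}{\sqrt{x_k}}+x_{k+1}\Big).$$

At $s_0$, the sequence is $(1,0,0,\dots)$. If $1=x_0\ge x_1\ge\cdots$, then $x'_{k+1}$ lies between $\frac13(2\sqrt{x_{k+1}}+x_{k+1})$ and $\frac13(2\sqrt{x_k}+x_k)$. So this ordering holds at every state. In particular,

$$1-x'_{k+1}\le\tfrac13(1-x_k)+\tfrac23(1-x_{k+1}).$$

By induction on $i$, the value of $1-x_k$ at $s_i$ is at most $\Pr[\mathrm{Binomial}(i,\frac13)<k]$. Take $i=T-1$. ∎

### A.4. Proof of Theorem 5.1

Let $\kappa=(1-\alpha^2)^{-1/2}$. As in LCMZ, we use the Kantorovich inequality: a random variable $\eta\in[1-\alpha,1+\alpha]$ satisfies $\mathbb E[\eta]\,\mathbb E[1/\eta]\le\kappa^2$.

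We show by backward induction that

$$M_t^{\mu^+}\le\kappa^{T-t}(M_t^\mu)^{3/4}(M_t^*)^{1/4}.$$

Write $Y=\sqrt{Q_t^\mu}$ and $Y_*=\sqrt{Q_t^*}$. The inductive hypothesis and Hölder's inequality give $Q_t^{\mu^+}\le\kappa^{T-t-1}Y^{3/2}Y_*^{1/2}$. By (2), Cauchy–Schwarz, and the Kantorovich inequality with weights proportional to $\pi Y$,

$$
\begin{aligned}
\kappa^{-(T-t-1)}M_t^{\mu^+}&\le\langle Y\sqrt\eta\rangle\,\big\langle\sqrt{YY_*/\eta}\big\rangle\\
&\le\big(\langle Y\rangle\,\langle Y\eta\rangle\,\langle Y/\eta\rangle\,\langle Y_*\rangle\big)^{1/2}\\
&\le\kappa\,\langle Y\rangle^{3/2}\langle Y_*\rangle^{1/2}.
\end{aligned}
$$

Equations (3) and (4) complete the induction.

Iterating the bound $k$ times gives a second moment at most $\kappa^{4T}(M^\pi)^\theta(M^*)^{1-\theta}$, where $\theta=(3/4)^k$. The weighted arithmetic–geometric mean inequality yields the second claim.

For the last claim, take one state at each time, two actions, and a uniform target policy. Both actions pay 1 at the final step and 0 earlier. Let $\eta$ equal $1+\alpha$ for one action and $1-\alpha$ for the other. Then $M_0^*=1$, and $Q^\mu$ never depends on the action. Every iterate after $\pi$ has $M_0=\big(\frac{1+\kappa}2\big)^T\ge\kappa^{T/2}$. ∎

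### A.5. Proof of Theorem 6.1

**Step 1: Regularization.** Add $\zeta$ to $c_{T-1}$, and mark the resulting quantities in (2) and (4) with a tilde. All actions in the support of $\pi$ become active. The lemmas of Section 4 and inequality (7) apply to this cost. For $t<T$,

$$M^\mu\le\widetilde M^\mu,\qquad\zeta\le\widetilde M^*\le\widetilde M^\pi\le2,\qquad\sqrt{\widetilde M^*}\le\sqrt{M^*}+\sqrt\zeta. \tag{10}$$

The last inequality follows from (4) by backward induction and Minkowski's inequality.

Let $\nu_l$ be the randomized policy $\mathrm{Plan}_l$. A rollout follows $\pi$ regardless of the outputs of the recursive calls, and $G_i^2-G_{i+1}^2$ has conditional mean $c_i$. Unrolling (2) therefore shows that the variable $X$ in $\mathrm{Plan}_{l+1}$ has mean $\widetilde Q_t^{\nu_l}(s,a)$.

**Step 2: Sampling error.** We prove two statements by induction on $l$:

$$\widetilde M^{\nu_l}\le4,\qquad\qquad\mathbb E[\rho_{t+1:i}^2]\le10/\zeta. \tag{11}$$

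In the second, the trajectory follows $\pi$ from any starting pair, $t\le i<T$, and the ratios come from $\nu_l$. Both statements hold for $l=0$.

Assume them for $l$. Since $c_t\le1$, we have $\widetilde Q^{\nu_l}\in[\zeta,5]$. The coefficients of the products of ratios in $X$ are nonnegative and sum to at most 2. Thus

$$X\le2\max_i\rho_{t+1:i},\qquad\mathbb E[X^2]\le40T/\zeta.$$

Clipping cannot increase the error, so

$$\big\|\widehat Q(a)-\widetilde Q_t^{\nu_l}(s,a)\big\|_2\le\sqrt{\frac{40T}{\zeta n}}\le e_0\doteq\frac{\zeta^{5/2}}{2T}.$$

Let $Y$ and $\widehat Y$ be the square roots of $\widetilde Q_t^{\nu_l}(s,\cdot)$ and $\widehat Q$. Then $\|\widehat Y(a)-Y(a)\|_2\le e_0/(2\sqrt\zeta)$ for every $a$.

The ratio of $\nu_{l+1}$ is $\rho(a)=\langle\widehat Y\rangle/\widehat Y(a)$. The ratio of the exact improvement is $\bar\rho(a)=\langle Y\rangle/Y(a)\ge\sqrt{\zeta/5}$. Their difference is

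$$\rho(a)-\bar\rho(a)=\frac{\langle\widehat Y-Y\rangle+\bar\rho(a)\,\big(Y(a)-\widehat Y(a)\big)}{\widehat Y(a)}.$$

Its $L^2$ norm is at most

$$\frac{(1+\bar\rho(a))\,e_0}{2\zeta}\le2\bar\rho(a)\,e_0\,\zeta^{-3/2}=\frac{\zeta}{T}\,\bar\rho(a).$$

Hence

$$\mathbb E[\rho(a)]\le\|\rho(a)\|_2\le e^{\zeta/T}\bar\rho(a). \tag{12}$$

Inserting (12) in (2) gives

$$\widetilde M^{\nu_{l+1}}\le e^\zeta\,\widetilde M^{\mathcal I\nu_l}. \tag{13}$$

By (7), the right side is at most $e^\zeta\sqrt{4\cdot2}\le4$. This proves the first statement of (11) for $l+1$.

For the second statement, (12) and (3) show that the ratios of $\nu_{l+1}$ satisfy

$$\mathbb E\big[\rho_i^2\,\widetilde Q_i^{\nu_l}(S_i,A_i)\mid S_i,\text{past}\big]\le e^{2\zeta/T}\,\widetilde M_i^{\nu_l}(S_i)$$

along a rollout of $\pi$. Also $P\widetilde M_i^{\nu_l}\le\widetilde Q_{i-1}^{\nu_l}$. Iterating these two inequalities,

$$\zeta\,\mathbb E[\rho_{t+1:i}^2]\le\mathbb E\big[\rho_{t+1:i}^2\,\widetilde Q_i^{\nu_l}(S_i,A_i)\big]\le e^{2\zeta}\,\widetilde Q_t^{\nu_l}(s,a)\le10 .$$

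This completes the induction, so (13) holds for every $l$.

**Step 3: Convergence.** Let $j=k/2$, so that $2^{-2^j}\le\zeta$. Apply Lemma 4.4 with

$$w=\sqrt{\widetilde M^*},\qquad g_0=\ln(2/\zeta)\le2^{j+1},\qquad\gamma=\zeta.$$

Together with (13), it gives $\widetilde M^{\nu_k}\le e^{6\zeta}\widetilde M^*$. Since $e^{6\zeta}\le1+7\zeta$ and $M^*\le1$, (10) yields

$$M^{\nu_k}\le\widetilde M^*+14\zeta\le M^*+2\sqrt\zeta+15\zeta\le M^*+\varepsilon .$$

**Step 4: Cost.** The number of calls satisfies $C_0=0$ and $C_{l+1}\le|\mathcal A|nT(1+C_l)$. Hence $C_k\le(2|\mathcal A|nT)^k$. ∎

### A.6. Proof of Theorem 6.2

Set $N=T^{d/4}$ and $n=\lfloor(T-2)/d\rfloor-1\ge T/(2d)$. Let $m$ be a large integer.

**Step 1: A random MDP.** We build *blocks*, each with a level and a hidden type $b\in\{-1,+1\}$. A level-0 block is a single state, called a *leaf*. Both of its actions pay $(1+b)/2$ and end the episode.

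A level-$j$ block begins with a tree of depth $n$ with zero rewards. At each internal state $u$, an action $a\in\{\pm1\}$ leads to the child $(a,e)$, where $e\in\{\pm1\}$ is uniform. Each $u$ carries an independent uniform sign $\xi_u$. The edge to the child $(a,e)$ has increment

$$\xi_u\,a\quad\text{if }b=-1,\qquad\qquad\xi_u\,e\quad\text{if }b=+1.$$

Call the $4^n$ states at depth $n$ *exits*. For an exit $w$, let $\Sigma_w$ be the sum of the increments on the path to it. Define

$$x_w=x(\Sigma_w),\qquad x(\Sigma)=\tfrac12\sin(\Sigma/\sqrt n).$$

Attach to $w$ its own $m$ blocks of level $j-1$. Given the signs, these blocks are independent and their types have mean $x_w$. At $w$, both actions pay zero and move to a uniformly chosen attached block.

At the initial state, action 1 pays zero and enters a level-$d$ block of uniformly random type. Action 2 pays 1 and ends the episode. An episode takes at most $d(n+1)+2\le T$ steps. The states and transitions are fixed, and only the leaf rewards are random.

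**Step 2: The type changes the optimal second moment.** We claim that, as $m\to\infty$, the value of $M^*$ at the top of a level-$j$ block of type $b$ converges in probability to a constant $W_j^b\in[0,1]$. We also claim that

$$\Delta_j\doteq W_j^+-W_j^-\ge256^{\,1-2^j}. \tag{14}$$

At level 0, $W_0^+=1$ and $W_0^-=0$. Assume the claims at level $j-1$, and condition on the signs in a level-$j$ block. At an exit $w$, $M^*$ is an average of $m$ independent variables in $[0,1]$. It therefore converges in probability to $f(\Sigma_w)^2$, where $f\ge0$ is given by

$$f(\Sigma)^2=\tfrac12(W_{j-1}^++W_{j-1}^-)+\tfrac12\Delta_{j-1}\,x(\Sigma).$$

The value at the top is a continuous function of the finitely many exit values. We may thus run (4) on their limits. By backward induction, the value at an internal state depends only on its depth and current sum.

For type $-1$, the sum is moved by the action, so (4) averages the two values of $\sqrt{M^*}$. For type $+1$, it is moved by the transition, so (4) averages the two values of $M^*$. Let $\Sigma$ be a simple random walk after $n$ steps. Whatever the signs,

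$$W_j^-=\big(\mathbb Ef(\Sigma)\big)^2,\qquad W_j^+=\mathbb E\big[f(\Sigma)^2\big],\qquad\Delta_j=\mathbb V\big(f(\Sigma)\big).$$

Since $f\le1$, we have $|f(\Sigma)-f(\Sigma')|\ge\frac14\Delta_{j-1}|x(\Sigma)-x(\Sigma')|$. Moreover,

$$\mathbb V\big(x(\Sigma)\big)=\tfrac18\big(1-\cos^n(2/\sqrt n)\big)\ge\tfrac18(1-e^{-2})\ge\tfrac1{16}.$$

Thus $\Delta_j\ge\Delta_{j-1}^2/256$, which proves (14).

**Step 3: The type is hard to learn.** Condition on the planner's randomness and on the random numbers used to simulate transitions. Before its first action, the planner is then a deterministic procedure that reads at most $N$ leaf rewards.

Fix a transcript. For a block $B$, let $L_B^b$ be the probability, given that $B$ has type $b$, that the queried leaves inside it take their observed values. Define

$$\theta_B=\frac{L_B^+-L_B^-}{L_B^++L_B^-}.$$

For the top block, $L_B^b$ is the probability of the transcript, so $\theta_B$ is the posterior mean of its type. A queried leaf has $|\theta_B|=1$. A block with no queried leaf has $\theta_B=0$.

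For a block of positive level, conditional independence gives

$$L_B^b=K_B\;\mathbb E_\xi\prod_{w}\ \prod_{C\text{ attached to }w}(1+\theta_C\,x_w), \tag{15}$$

where $K_B=\prod_C\frac12(L_C^++L_C^-)>0$ does not depend on $b$.

At each internal state $u$, choose a child $(a_u,e_u)$ with the most queried leaves below it, and call it *heavy*. Any other child has at most half of the queried leaves below $u$. So a path to an exit with a queried leaf below it uses at most $\log_2N$ edges that are not heavy.

Couple the two types by using the sign $\xi_u$ for type $-1$ and the sign $\xi_ua_ue_u$ for type $+1$. Each family consists of independent uniform signs. The increments agree on every heavy edge and differ by at most 2 on other edges. For each exit that contributes to (15), the two values of $x_w$ therefore differ by at most

$$\kappa\doteq\frac{\log_2N}{\sqrt n}.$$

For $|x|\le\frac12$ and $|\theta|\le1$, the map $x\mapsto\ln(1+\theta x)$ is $2|\theta|$-Lipschitz. By (15),

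$$\big|\ln(L_B^+/L_B^-)\big|\le2\kappa\sum_C|\theta_C|.$$

Since $\theta_B=\tanh\big(\frac12\ln(L_B^+/L_B^-)\big)$, we obtain $|\theta_B|\le\kappa\sum_C|\theta_C|$. Applying this at all $d$ levels gives

$$|\theta_{\rm top}|\le\kappa^dN=(\kappa T^{1/4})^d .$$

Let $\ell=\log_2T\ge2^{d+4}\ge32$. Using $d\sqrt{2d}\le2^d\le\ell/16$,

$$\kappa T^{1/4}\le\frac{d\sqrt{2d}}4\,\ell\,2^{-\ell/4}\le\frac{\ell^2\,2^{-\ell/4}}{64}\le\frac12 .$$

Thus $|\theta_{\rm top}|\le\frac12$ for every transcript and every $m$.

**Step 4: The first action is suboptimal.** Let $W$ be the optimal second moment at the top block. Let $\nu\in(0,1)$ be the probability that the planner announces for action 1. Whatever the planner does later, its conditional second moment is at least $\frac14\big(\frac W\nu+\frac1{1-\nu}\big)$. The optimum is $\frac14(1+\sqrt W)^2$. The difference equals

$$\frac{\big((1-\nu)\sqrt W-\nu\big)^2}{4\nu(1-\nu)}\ \ge\ \big(\nu-\varphi(W)\big)^2,\qquad\varphi(W)=\frac{\sqrt W}{1+\sqrt W}.$$

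Since $\varphi'\ge\frac18$ on $(0,1]$, we have $\varphi(W_d^+)-\varphi(W_d^-)\ge\Delta_d/8$. Given any transcript, the posterior variance of $\varphi(W_d^b)$ is therefore at least

$$\frac{1-\theta_{\rm top}^2}{4}\Big(\frac{\Delta_d}8\Big)^2\ge\frac{3\Delta_d^2}{1024}\ge192\cdot2^{-2^{d+4}}\ge192\,\varepsilon .$$

The transcript determines $\nu$, so $\mathbb E[(\nu-\varphi(W_d^b))^2]\ge192\,\varepsilon$. By Step 2, $\mathbb E|\varphi(W)-\varphi(W_d^b)|\to0$ as $m\to\infty$. For large $m$, the excess variance averaged over the random MDP therefore exceeds $\varepsilon$. Some realization of the MDP has excess variance greater than $\varepsilon$, so the planner is not $\varepsilon$-optimal. ∎
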